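# Beyond the Convex Barrier: Penalized Least Squares and the Posterior Mean under Right-Rotationally Invariant Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study penalized least squares with nonconvex penalties in linear regression with Gaussian noise and a right-rotationally invariant design. For any prior on a ball of radius $O(\sqrt p)$, and any bounded spectrum whose mean is bounded away from zero, we construct an explicit penalty that does not depend on the singular vectors of the design. The minimum of the penalized objective equals the negative log marginal likelihood up to $o(p)$. After two small tie-breaking terms are added, the global minimizer approximates the posterior mean, except near noise levels where the Bayes prediction risk jumps. Both statements are uniform over priors and assume no independence or other structure.

For concentrated priors and non-flat spectra, tie-breaking is unnecessary and the penalty can be taken to be the implicit regularizer of the Bayes denoiser. For bounded iid coordinates this penalty is separable. The main tool is a comparison inequality for Haar matrices that applies to nonconvex problems and is derived from Cauchy's surface area formula.

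## 1 Introduction

Penalized least squares divides the work of estimation in two. The loss carries the design and the data, while the penalty carries what is known about the signal. The posterior mean has no such division, since it is an integral in which prior and design interact. It is natural to ask how much accuracy the division costs.

For convex penalties the cost can be positive. Celentano and Montanari (2022) showed this for iid Gaussian designs. Tan, Yang and Rush (2026) treated right-rotationally invariant designs. They showed that admissible separable convex penalties cannot improve on Bayes vector approximate message passing (Bayes VAMP), and that they fall strictly short of it unless a Gaussian smoothing of the prior is log-concave. Bayes VAMP can in turn fall short of the Bayes risk. Their results leave open whether these losses come from convexity or from the penalized form itself.

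**Statistical model.** We observe $X\in\mathbb R^{n\times p}$ and
$$y=X\beta^\star+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\qquad \beta^\star\sim\pi. \tag{1.1}$$
The design is right-rotationally invariant (RRI): $X=U\Sigma V^T$ with $V$ Haar distributed. Here $\pi$ is a law on $\mathbb R^p$, and its coordinates may be arbitrarily dependent.

**A motivating example.** Let $\beta^\star$ have iid Rademacher entries. The candidate penalty of Tan, Yang and Rush is, up to a constant,
$$h_\tau(x)=\sigma^2\Big\{\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x)-\tfrac{x^2}{2\tau}\Big\},\qquad |x|\le1.$$
It is convex only when $\tau\ge1$. If $X^TX=(\sigma^2/\tau)I$, the objective separates, and its minimizer is the posterior mean for every $\tau$. If $X$ has a null space and $\tau<1$, the objective is nonconvex and its coordinates are coupled. A fixed point of VAMP is then a stationary point, but this does not locate the global minimum.

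**From a convex barrier to the Bayes risk.** We therefore ask:

> *Can a penalty that is chosen before the singular vectors of the design are drawn make least squares as accurate as the posterior mean?*

We show that it can, for general bounded priors and spectra, away from phase transitions.

### 1.1 Main contributions

All statistical results assume Gaussian noise, a prior supported in a ball of radius $O(\sqrt p)$, and a bounded spectrum with mean bounded below.

**(i) A Bayes-optimal penalty for general priors.** The minimum of least squares plus an explicit penalty $\Psi$ recovers the log marginal likelihood at every noise level (Theorem 3.2). With small tie-breaking terms, the global minimizer recovers the posterior mean at most noise levels (Theorem 3.3). It follows that, given an arbitrarily small advantage in noise level, least squares with a randomized penalty asymptotically matches any estimator at every signal in the ball (Corollary 3.4).

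**(ii) Denoiser penalties and separable penalties.** For concentrated priors and non-flat spectra, again away from phase transitions, the design enters the optimal penalty through a single noise level (Theorem 3.5). For bounded iid coordinates this is the family $h_\tau$ of Tan, Yang and Rush. When their recursion has one fixed point, their own candidate penalty attains the Bayes risk without any log-concavity (Corollary 3.6).

**(iii) A nonconvex comparison inequality for Haar matrices.** Theorem 3.1 compares a penalized problem under an arbitrary spectrum with the same problem under a flat spectrum. It is nonasymptotic and its exponent is sharp.

These results concern global minimizers. We do not claim that such minimizers can be computed efficiently.

### 1.2 Relation to prior work

Gribonval (2011) showed that the Bayes denoiser is the proximal map of a possibly nonconvex penalty. Gribonval and Machart (2013) extended this to linear models, with a penalty that depends on the whole design. Advani and Ganguli (2016) used message passing to relate Bayes inference and M-estimation under iid designs. For plug-and-play methods with the Bayes denoiser, Xu et al. (2020) proved convergence to stationary points of the objective in Theorem 3.5. We identify its global minimizers.

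Our objective is a Thouless–Anderson–Palmer (TAP) free energy. For product priors, its form under rotational invariance goes back to nonrigorous derivations; see Opper and Winther (2005) and Maillard et al. (2019). Fan, Mei and Montanari (2021) studied global TAP minimizers in $\mathbb Z_2$ synchronization at large signal strength. In regression with Gaussian designs, Celentano et al. (2023) found an accurate local minimizer for iid priors, while Qiu and Sen (2023) and Liu and Yu (2026) treated the spherical prior. For RRI designs, Li et al. (2024) obtained the Bayes risk and the TAP equations for iid priors under a high-temperature condition. Our proofs use neither a replica formula nor state evolution.

Two ideas are borrowed. The covering in Lemma C.2 adapts the construction of Belius (2022), who proved a one-sided TAP bound for Gaussian spin glasses with general reference measures. The integral in Theorem 3.1 is a weighted form of the normalizing constant of Shtarkov (1987), also known as the Wills functional; see Vitale (1996) and Mourtada (2023). For Haar matrices, Theorem 3.1 plays the role that the inequality of Gordon (1985) plays for Gaussian matrices.

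### 1.3 Organization of the paper

Section 2 defines the penalties. Section 3 states the results, and Section 4 gives examples. All proofs are in the appendices.

## 2 Model and the spectrum-dependent penalty

### 2.1 Model and assumptions

Let $s_1,\dots,s_p$ be the eigenvalues of $X^TX/\sigma^2$. Let $S$ be uniform on this list, with expectation $\mathbb E_s$ and mean $\bar s$. Fix $K\ge1$.

**Assumption 2.1.** The variables $V,\beta^\star,\varepsilon$ are independent, and $V$ is Haar on $\mathbb O(p)$. The prior is supported in $\mathbb B=\{b:\|b\|^2\le Kp\}$. The matrices $U,\Sigma$ are deterministic, with $\max_is_i\le K$ and $\bar s\ge1/K$.

Random $U,\Sigma$ that are independent of the rest are handled by conditioning. Write $\bar\beta=\mathbb E[\beta^\star\mid X,y]$, and let $\rho_p=p^{-1}\mathbb E\|\bar\beta-\beta^\star\|^2$ be the Bayes risk. Every estimator satisfies
$$p^{-1}\mathbb E\|\widehat\beta-\beta^\star\|^2=\rho_p+p^{-1}\mathbb E\|\widehat\beta-\bar\beta\|^2 . \tag{2.1}$$

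The Bayes prediction risk $P(\sigma)=p^{-1}\mathbb E\|X(\bar\beta-\beta^\star)\|^2$ is nondecreasing in $\sigma$. We measure its local variation by
$$\varpi(t)=\sigma^{-2}\{P((1+t)\sigma)-P((1-t)\sigma)\}.$$
For a sequence of models, call $\sigma$ *regular* if $\lim_{t\downarrow0}\limsup_p\varpi(t)=0$. By Helly's theorem, every sequence has a subsequence along which all but countably many noise levels are regular.

### 2.2 The spectral functions

For $\rho,\gamma>0$, define
$$\Phi(\rho)=\sup_{c>0}\{\mathbb E_s\log(S+c)-c\rho+1+\log\rho\},\qquad
\Theta(\gamma)=\tfrac12\sup_{c>0}\{\mathbb E_s\log(S+c)-\log(\gamma+c)\}.$$
Set $\Phi(0)=0$ and $\Phi'(0)=\bar s$. The function $\Theta$ is nonnegative and nonincreasing, and $\Theta(\bar s)=0$.

**Lemma 2.2.**

(i) The function $\Phi$ is concave and differentiable, with $0<\Phi'\le\bar s$. We have $\Phi(\rho)\le\gamma\rho+2\Theta(\gamma)$ for all $\gamma>0$, with equality at $\gamma=\Phi'(\rho)$.

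(ii) The function $a(\rho)=\rho\Phi'(\rho)$ is nondecreasing and $K$-Lipschitz. If $a(\rho)<1$ and $\omega=\rho/(1-a(\rho))$, then
$$\Phi'(\rho)=\mathbb E_s\Big[\frac S{1+\omega S}\Big]\Big/\mathbb E_s\Big[\frac1{1+\omega S}\Big]. \tag{2.2}$$

(iii) For $\zeta>0$ there is $c_0=c_0(K,\zeta)>0$ such that, on the interval $\{\rho\le K:a(\rho)\le1-\zeta\}$, we have $a'\ge c_0$, $\Phi'\ge c_0$ and $-\Phi''\ge c_0\operatorname{Var}(S)$.

### 2.3 The penalties

For a probability law $\nu$ on $\mathbb B$, let $m_\nu$ be its mean and let $\rho_\nu=p^{-1}\mathbb E_\nu\|b-m_\nu\|^2$. Define
$$\Psi(m)=\inf_{\nu:\,m_\nu=m}\Big\{\mathrm{KL}(\nu\|\pi)+\frac p2\Phi(\rho_\nu)\Big\},\qquad
\varphi_\gamma(m)=\inf_{\nu:\,m_\nu=m}\Big\{\mathrm{KL}(\nu\|\pi)+\frac p2\gamma\rho_\nu\Big\}.$$
By weak compactness, both are lower semicontinuous and finite infima are attained. They are nonnegative, infinite outside $\mathbb B$, and independent of $V$. The Gibbs variational principle gives
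$$\min_m\Big\{\frac\gamma2\|z-m\|^2+\varphi_\gamma(m)\Big\}=-\log\int e^{-\gamma\|z-b\|^2/2}\,\pi(db). \tag{2.3}$$
The optimal $\nu$ in (2.3) is the posterior given $z=\beta^\star+N(0,I/\gamma)$. Thus the proximal map of $\varphi_\gamma/\gamma$ is the Bayes denoiser.

## 3 Main results

### 3.1 A comparison inequality

Let $\varphi:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be bounded below, with bounded nonempty domain. For $A=M^TM$ with $M\in\mathbb R^{k\times p}$, put
$$W_\varphi(A)=(2\pi)^{-k/2}\int_{\mathbb R^k}\sup_m e^{-\|y-Mm\|^2/2-\varphi(m)}\,dy
=\mathbb E\exp\sup_m\Big\{\langle g,m\rangle-\tfrac12m^TAm-\varphi(m)\Big\},$$
where $g\sim N(0,A)$.

**Theorem 3.1.** For every such $\varphi$, every nonzero $s\in[0,\infty)^p$ and all $\gamma,h>0$,
$$\mathbb E\,W_\varphi\big(V\operatorname{diag}(s)V^T\big)\le(p+1)^{2\lceil \max_i s_i/h\rceil}\,e^{p\Theta(\gamma)}\,W_\varphi\big((\gamma+h)I\big).$$

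No convexity or symmetry is required of $\varphi$. The quadratic $c\|m\|^2/2$ has $W(A)=\det(I+A/c)^{1/2}$, so its truncations show that $\Theta$ cannot be lowered.

### 3.2 The marginal likelihood and the posterior mean

Let
$$L=\min_m\Big\{\frac{\|y-Xm\|^2}{2\sigma^2}+\Psi(m)\Big\},\qquad \ell=-\log\int e^{-\|y-Xb\|^2/2\sigma^2}\,\pi(db).$$

**Theorem 3.2.** As $p\to\infty$, $p^{-1}\mathbb E|L-\ell|\to0$ uniformly over all models satisfying Assumption 2.1.

For a general prior, the objective may have several well-separated near-minimizers. We choose among them by preferring a small residual and then a small norm. Let $\widehat\beta_{t,\lambda}$ be any measurable global minimizer of
$$(1+t^2)\frac{\|y-Xm\|^2}{2\sigma^2}+\Psi(m)+\frac{t^2\lambda}2\|m\|^2 . \tag{3.1}$$

**Theorem 3.3 (Bayes optimality for general priors).** There are $C,t_0>0$, depending only on $K$, such that under Assumption 2.1, for $t\in(0,t_0]$ and $\lambda\in(0,1]$,
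$$\frac1p\mathbb E\|\widehat\beta_{t,\lambda}-\bar\beta\|^2\le C\Big(\lambda+\frac{t+\varpi(t)}\lambda\Big)+o(1). \tag{3.2}$$
The term $o(1)$ depends only on $(K,t,\lambda,p)$. If Assumption 2.1 holds for all $\sigma\in[\sigma_1,\sigma_2]$, then
$$\limsup_{p\to\infty}\ \sup_\pi\int_{\sigma_1}^{\sigma_2}\frac1p\mathbb E\|\widehat\beta_{t,\sqrt t}-\bar\beta\|^2\,\frac{d\sigma}\sigma\le C\sqrt t . \tag{3.3}$$

At a regular noise level, the excess risk therefore vanishes on taking $p\to\infty$, then $t\downarrow0$, then $\lambda\downarrow0$. Uniformity in the prior also gives a statement about fixed signals.

**Corollary 3.4.** Fix $\sigma_1<\sigma_2$ and $\zeta>0$, and let Assumption 2.1 hold on $[\sigma_1,\sigma_2]$. Let $p$ be large enough, and let $\mathcal R(b)$ be the normalized risk at $\beta^\star=b$ of any estimator at noise level $\sigma_2$. There is a finitely supported law on pairs $(\sigma,H)$, with $\sigma\in[\sigma_1,\sigma_2]$ and $H$ a penalty, that has the following property. Given data at noise level $\sigma_1$, draw a pair independently, add Gaussian noise to reach level $\sigma$, and minimize $\frac12\|y-Xm\|^2+H(m)$. This procedure has risk at most $\mathcal R(b)+\zeta$ at every $b\in\mathbb B$.

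### 3.3 Denoiser penalties and separable penalties

Call a sequence of priors *concentrated* if, for every $\zeta>0$,
$$\limsup_p\ p^{-1}\log\sup_f\ \mathbb P\big(|f(\beta^\star)-\mathbb Ef(\beta^\star)|>\zeta\sqrt p\big)<0,$$
where $f$ ranges over $1$-Lipschitz functions. Bounded iid coordinates have this property, by concentration in Hamming distance (Ledoux, 2001). So do their images under maps with bounded Lipschitz constants.

**Theorem 3.5.** Let Assumption 2.1 hold. Suppose that the priors are concentrated, that $\operatorname{Var}(S)\ge1/K$, and that $\sigma$ is regular. Put $\gamma_p=\Phi'(\rho_p)$. Every estimator $\widehat\beta$ that minimizes
$$\frac{\|y-Xm\|^2}{2\sigma^2}+\varphi_{\gamma_p}(m)$$
to within a deterministic $o(p)$ satisfies $p^{-1}\mathbb E\|\widehat\beta-\bar\beta\|^2\to0$.

In particular, $\gamma_p$ may be replaced by $\gamma_p+o(1)$. For an exactly flat spectrum, (2.3) gives the conclusion directly with $\gamma=\bar s$.

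Now let $\pi=\pi_0^{\otimes p}$. Relative entropy is superadditive over coordinates, so $\sigma^2\varphi_{1/\tau}(m)=\sum_jh_\tau(m_j)$. By convex duality,
$$h_\tau(x)=\sigma^2\Big\{\Lambda_\tau^*(x)-\frac{x^2}{2\tau}\Big\},\qquad \Lambda_\tau(u)=\log\int e^{ub-b^2/2\tau}\,\pi_0(db).$$
Let $\operatorname{mmse}(\tau)$ be the scalar Bayes risk of $\pi_0$ in Gaussian noise of variance $\tau$. For a limiting law $\mu$ of $S$, the Bayes VAMP map is
$$T(\tau)=\frac{\mathbb E_\mu[1/(1+\omega S)]}{\mathbb E_\mu[S/(1+\omega S)]},\qquad \omega=\frac{\operatorname{mmse}(\tau)}{1-\operatorname{mmse}(\tau)/\tau}.$$
Tan, Yang and Rush use $h_\tau$ at the greatest fixed point $\tau_B^+$ of $T$.

**Corollary 3.6.** Let Assumption 2.1 hold with $\pi=\pi_0^{\otimes p}$, where $\pi_0$ is compactly supported and nondegenerate. Suppose that the law of $S$ converges to a law $\mu$ that is not a point mass.

(i) If $\sigma$ is regular and $\tau_p=1/\gamma_p$, then every measurable global minimizer of $\frac12\|y-Xm\|^2+\sum_jh_{\tau_p}(m_j)$ has risk $\rho_p+o(1)$. Moreover, $\rho_p=\operatorname{mmse}(\tau_p)+o(1)$, and every limit point of $\tau_p$ is a fixed point of $T$.

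(ii) If $T$ has exactly one fixed point, regularity need not be assumed. The Bayes risk and the risk of every measurable global minimizer with the fixed penalty $h_{\tau_B^+}$ both converge to $\operatorname{mmse}(\tau_B^+)$.

When $\pi_0*N(0,\tau_B^+)$ is not log-concave, Tan, Yang and Rush (2026, Section 3.4) show that every admissible convex penalty exceeds $\operatorname{mmse}(\tau_B^+)$ by a fixed amount. Part (ii) closes this gap. Part (i) shows that, at regular noise levels, a separable penalty also beats Bayes VAMP whenever any estimator does.

## 4 Examples

**Priors of constant norm.** Suppose $\|\beta^\star\|^2=qp$ almost surely, as for the uniform law on any binary code. Let $\Lambda^*$ be the Cramér transform of $\pi$. Then
$$\Psi(m)=\Lambda^*(m)+\frac p2\,\Phi\big(q-\|m\|^2/p\big).$$
The first term is convex and depends only on the prior. All nonconvexity, and all dependence on the design, lies in one concave function of $\|m\|^2$.

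**Gaussian designs.** For iid $N(0,1/n)$ entries with $n/p\to\delta$, the Marchenko–Pastur equation turns (2.2) into $1/\gamma_p=\sigma^2+\rho_p/\delta+o(1)$. This is the usual effective noise variance, evaluated at the Bayes risk.

## Appendix A. Proof of Lemma 2.2

Let $\Gamma(c)=1/\mathbb E_s[(S+c)^{-1}]-c$ for $c>0$. This function is positive and tends to $\bar s$ as $c\to\infty$. Differentiation and Jensen's inequality show that it is nondecreasing.

The bound $1+\log\rho\le(\gamma+c)\rho-\log(\gamma+c)$ gives $\Phi(\rho)\le\gamma\rho+2\Theta(\gamma)$. Given $\rho>0$, let $c$ solve $\mathbb E_s[(S+c)^{-1}]=\rho$ if $\rho<\mathbb E_s[1/S]$, and let $c=0$ otherwise. Put $\gamma=1/\rho-c$. Then $\gamma=\Gamma(c)$ in the first case, and $\gamma\le\Gamma(0+)$ in the second.

The derivative of $c'\mapsto\mathbb E_s\log(S+c')-\log(\gamma+c')$ has the sign of $\gamma-\Gamma(c')$. This function is therefore maximal at $c'=c$, which gives $\Phi(\rho)=\gamma\rho+2\Theta(\gamma)$. Hence $\Phi$ is a minimum of affine functions and is concave. It is touched from below at $\rho$ by the smooth function obtained by freezing $c$, so $\Phi'(\rho)=1/\rho-c$. This proves (i).

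We have $a=1-c\rho$, which equals $\mathbb E_s[S/(S+c)]$ when $c>0$. So $a$ is nondecreasing, and $a(\rho+u)-a(\rho)\le Ku$ for $u\ge0$ by concavity. If $a<1$, then $\omega=1/c$ and $\Phi'=\Gamma(c)$, which is (2.2). On the interval in (iii), $\omega\le K/\zeta$, and
$$\Phi'\ge\frac{\bar s}{1+K\omega},\qquad a'=\frac{\mathbb E_s[S(1+\omega S)^{-2}]}{\mathbb E_s[(1+\omega S)^{-2}]}\ge\frac{\bar s}{(1+K\omega)^2},$$
$$-\Phi''=\frac{\operatorname{Var}((S+c)^{-1})}{\rho^2\,\mathbb E_s[(S+c)^{-2}]}\ge\operatorname{Var}\Big(\frac S{1+\omega S}\Big)\ge\frac{\operatorname{Var}(S)}{(1+K\omega)^4}.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 3.1

We work in a general dimension $N$. The two formulas for $W$ give three properties.

- **(W1)** $W_\varphi(A+A')=\mathbb E\,W_{\varphi_g}(A')$, where $g\sim N(0,A)$ and $\varphi_g(m)=\varphi(m)-\langle g,m\rangle+m^TAm/2$. Since $W_{\varphi_g}(A')\ge\sup e^{-\varphi_g}$, the functional is monotone in the semidefinite order.
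- **(W2)** $W_\varphi(uA)\le u^{N/2}W_\varphi(A)$ for $u\ge1$, by rescaling $y$.
- **(W3)** If $O\in\mathbb R^{N\times n}$ has orthonormal columns, then $W_\varphi(OA'O^T)=W_{\varphi^O}(A')$, where $\varphi^O(x)=\inf\{\varphi(m):O^Tm=x\}$.

Let $\kappa_k$ be the volume of the unit ball in $\mathbb R^k$. Stirling's bounds give $\kappa_k\le(2\pi e/k)^{k/2}$ and, for $k\ge2$, $\kappa_k\ge(2\pi e/k)^{k/2}/(2\sqrt k)$.

### B.1 A single random projection

**Lemma B.1.** Let $\Pi$ be a uniformly random projection of rank $n\ge1$ in $\mathbb R^N$, with $k=N-n\ge1$. Suppose $t,c>0$ and $N/(\gamma+c)=n/(t+c)+k/c$. Then
$$\mathbb E\,W_\varphi(t\Pi)\le(N+1)^2\Big[\frac{(t+c)^nc^k}{(\gamma+c)^N}\Big]^{1/2}W_\varphi(\gamma I).$$

*Proof.* The function $f(z)=\sup_me^{-t\|z-m\|^2/2-\varphi(m)}$ is Lipschitz with Gaussian decay. For $u\ge0$ and a subspace $E$, define
$$f_u(z)=\sup_{\|w\|\le u}f(z+w),\qquad f^E(x)=\sup_{w\perp E}f(x+w)\quad(x\in E).$$
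These operations commute, and both preserve the two properties of $f$. Let $F_j(u)=\kappa_j^{-1}\mathbb E\int_Ef_u^E$, with $E$ uniform of dimension $j$.

*Step 1: a Steiner-type inequality.* Let $g\ge0$ be Lipschitz with Gaussian decay on $\mathbb R^j$, where $j\ge2$. The map $u\mapsto\int g_u$ is nondecreasing. By Rademacher's theorem and Fatou's lemma, its lower right derivative is at least $\int\|\nabla g_u\|$.

On any line, the total variation of $g_u$ is at least twice its maximum. For a uniform unit vector $v$, we thus have the functional form of Cauchy's surface area bound,
$$\int\|\nabla g_u\|=\frac{j\kappa_j}{2\kappa_{j-1}}\,\mathbb E\int|\partial_vg_u|\ \ge\ \frac{j\kappa_j}{\kappa_{j-1}}\,\mathbb E\int_{v^\perp}g_u^{v^\perp}.$$
Taking $g=f^E$ and averaging gives $F_j(u)\ge j\int_0^uF_{j-1}$. Iterating from $j=n+1$ to $N$ yields
$$F_N(u)\ge\binom Nn u^kF_n(0). \tag{B.1}$$

*Step 2: constants.* The hypothesis implies $0<\gamma<t$. Put $d=1/\gamma-1/t$. By Cauchy–Schwarz, $\gamma\|z-m\|^2\le t\|z+w-m\|^2+\|w\|^2/d$. Hence
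$$\kappa_NF_N(u)\le e^{u^2/2d}(2\pi/\gamma)^{N/2}W_\varphi(\gamma I).$$
Also $\mathbb E\,W_\varphi(t\Pi)=(t/2\pi)^{n/2}\kappa_nF_n(0)$. Take $u^2=kd$ in (B.1), and use the bounds on $\kappa_n,\kappa_N$ together with $\binom Nn\ge N^N/((N+1)n^nk^k)$. We obtain
$$\mathbb E\,W_\varphi(t\Pi)\le2\sqrt N(N+1)\big[t^n\gamma^{-N}d^{-k}(n/N)^n(k/N)^k\big]^{1/2}W_\varphi(\gamma I).$$
The hypothesis says that $n/N=\gamma(t+c)/(t(\gamma+c))$ and $k/N=c\gamma d/(\gamma+c)$. Substitution finishes the proof. ∎

### B.2 General spectra

Suppose $s\in[0,\infty)^N$ takes $J$ distinct values, and define $\Gamma=\Gamma(c)$ from $s$ as in Appendix A. We claim that, for every $c>0$,
$$\mathbb E\,W_\varphi(V\operatorname{diag}(s)V^T)\le(N+1)^{2(J-1)}\prod_i\Big(\frac{s_i+c}{\Gamma+c}\Big)^{1/2}W_\varphi(\Gamma I). \tag{B.2}$$
For $J=1$ this is an identity. Otherwise let $s_0=\min_is_i$, and let $s'\in\mathbb R^n$ list the positive differences $s_i-s_0$. In law,
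$$V\operatorname{diag}(s)V^T=s_0I+OV'\operatorname{diag}(s')V'^TO^T,$$
where $O$ is a uniform $N\times n$ frame and $V'$ is an independent Haar matrix.

Remove $s_0I$ by (W1) and condition on $O$. Apply (W3) and the induction hypothesis, with $c'=c+s_0$. This replaces $\operatorname{diag}(s')$ by $tI_n$, where $n/(t+c')=\sum_i(s_i'+c')^{-1}$. Next apply Lemma B.1 to $tOO^T$, with parameters $c'$ and $\gamma=\Gamma-s_0$, and restore $s_0I$ by (W1). The factors $(t+c')^{n/2}$ cancel, which proves (B.2).

It follows that, for every $\gamma>0$,
$$\mathbb E\,W_\varphi(V\operatorname{diag}(s)V^T)\le(p+1)^{2(J-1)}e^{p\Theta(\gamma)}W_\varphi(\gamma I). \tag{B.3}$$
If $\gamma=\Gamma(c)$ for some $c$, this is immediate. If $\gamma\ge\sup\Gamma$, let $c\to\infty$ and use monotonicity. If $\gamma\le\inf\Gamma$, use (W2) and let $c\downarrow0$. The resulting factor is $\prod_i(s_i/\gamma)^{1/2}\le e^{p\Theta(\gamma)}$.

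Finally, round each $s_i$ up to a multiple of $h$. This increases $W_\varphi$ and leaves $J-1\le\lceil\max_is_i/h\rceil$. The rounded spectrum has $\Theta^+(\gamma+h)\le\Theta(\gamma)$, as one sees by shifting $c$ to $c+h$. Apply (B.3) at $\gamma+h$. ∎

## Appendix C. Proof of Theorem 3.2

**Conventions.** Rotate $y$ by $U^T$, divide by $\sigma$, and delete or append coordinates of pure noise. This shifts the loss and $\ell$ by the same amount, which does not depend on $m$. We may therefore assume
$$\sigma=1,\qquad X=DV^T,\qquad D=\operatorname{diag}(\sqrt{s_i}),\qquad y\in\mathbb R^p.$$
Write $r_m=y-Xm$ and $\bar r=r_{\bar\beta}=\mathbb E[\varepsilon\mid V,y]$. Put
$$F(\nu)=\tfrac12\|r_{m_\nu}\|^2+\mathrm{KL}(\nu\|\pi)+\tfrac p2\Phi(\rho_\nu),$$
so that $L=\min F$. Constants $C,c_0$ and $O(\cdot)$ depend only on $K$. In Appendices C and D, $o(\cdot)$ is uniform over Assumption 2.1. Since $0\le\ell,L\le C(p+\|\varepsilon\|^2)$, events of vanishing probability contribute $o(p)$ to the expectations below.

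### C.1 The minimum is not too small

**Lemma C.1.** $\log\mathbb E\,W_\Psi(X^TX)\le C\sqrt{p\log p}$.

*Proof.* Let $h=\sqrt{(\log p)/p}$ and $\mathcal G=\{h,2h,\dots,\lceil K/h\rceil h\}$. Given $\nu$, round $\Phi'(\rho_\nu)$ up to $\gamma\in\mathcal G$. Since $\rho_\nu\le K$ and $\Theta$ is nonincreasing, Lemma 2.2 gives
$$\Psi\ge\min_{\gamma\in\mathcal G}\{\varphi_{\gamma+h}+p\Theta(\gamma)\}-Khp.$$
By (2.3), $W_{\varphi_{\gamma+h}}((\gamma+h)I)=1$. Theorem 3.1 therefore gives $\mathbb E\,W_\Psi\le e^{Khp}|\mathcal G|(p+1)^{2\lceil K/h\rceil}$. ∎

Given $V$, the density of $y$ is $(2\pi)^{-p/2}e^{-\ell}$. Hence, for any penalty $\varphi$ as in Section 3.1 that does not depend on $V$,
$$\mathbb E\exp\Big(\ell-\inf_m\{\tfrac12\|r_m\|^2+\varphi(m)\}\Big)=\mathbb E\,W_\varphi(X^TX). \tag{C.1}$$
In particular, $\mathbb E(\ell-L)_+=o(p)$.

### C.2 A calibrated near-minimizer

**Lemma C.2.** Let $\beta,\beta'$ be conditionally independent draws from the posterior. There is a random law $\nu^\flat$, with mean $m^\flat$ and residual $r^\flat=r_{m^\flat}$, such that $\mathbb E(F(\nu^\flat)-\ell)_+=o(p)$ and
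$$\mathbb E|\langle\beta-m^\flat,w\rangle|=o(p)\quad\text{for each }w\in\{\beta',\ m^\flat,\ X^Tr^\flat,\ X^TXX^Tr^\flat\}. \tag{C.2}$$

*Proof.* Regard $\beta'$ as the signal, so that $y=X\beta'+\varepsilon'$. Condition on $(\beta',\varepsilon',V^T\beta')$, which fixes $y$. We may assume $\|y\|\le C\sqrt p$. Fix a large $M$, and put $\zeta=M^{-2}$, $N=\lceil K/\zeta^2\rceil$ and $d_j=1+3j$.

*Step 1: a dual vector.* For $m\in\mathbb B$ and $\gamma>0$, let
$$\psi(m,\gamma)=\max_{\|v\|\le M\sqrt p}\ -\log\int e^{\langle v,b-m\rangle-\gamma\|b-m\|^2/2}\,\pi(db).$$
Choose a maximizer $v(m,\gamma)$ measurably, and let $\nu$ be the corresponding tilt of $\pi$. The gradient in $v$ is $m-m_\nu$. Optimality on the ball thus gives $\langle v,m-m_\nu\rangle=M\sqrt p\,\|m-m_\nu\|$, and so
$$\psi(m,\gamma)=\mathrm{KL}(\nu\|\pi)+\tfrac\gamma2\mathbb E_\nu\|b-m\|^2+M\sqrt p\,\|m_\nu-m\|. \tag{C.3}$$

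*Step 2: a cover by boundedly many cells.* A label $\alpha$ consists of a number $q\in\zeta\mathbb Z\cap[0,K]$, numbers $z_1,\dots,z_{d_N}\in(\zeta/\sqrt{d_N})\mathbb Z$ with $\sum z_i^2\le K$, and an index $0\le k<N$. The number of labels does not depend on $p$.

Given $\alpha$, we build subspaces $E_j$ with orthonormal bases $e_1,\dots,e_{d_j}$. Start with a line $E_0\ni\beta'$. Given $E_j$, put
$$m_j=\sqrt p\sum_{i\le d_j}z_ie_i,\qquad \rho_{(j)}=(q-\|m_j\|^2/p)_+,\qquad \gamma_{(j)}=\Phi'(\rho_{(j)}).$$
Extend the basis measurably by three vectors so that $E_{j+1}$ contains
$$X^Tr_{m_j}=VDr_{m_j},\qquad X^TXX^Tr_{m_j}=VD^3r_{m_j},\qquad v(m_j,\gamma_{(j)}).$$
Abbreviate $(m,\rho,\gamma,E)=(m_k,\rho_{(k)},\gamma_{(k)},E_{k+1})$, and write $\Pi_E$ for the projection onto $E$. Define
$$\Omega_\alpha=\big\{b\in\mathbb B:\ \big|\|b\|^2/p-q\big|\le\zeta,\ \ \|\Pi_Eb-m\|\le2\zeta\sqrt p\big\}.$$

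These cells cover $\mathbb B$. Given $b$, choose $q,z_1,z_2,\dots$ successively by rounding $\|b\|^2/p$ and $\langle b,e_i\rangle/\sqrt p$ toward zero. Then $\|\Pi_{E_j}b-m_j\|\le\zeta\sqrt p$ for all $j$. By Pythagoras, some $k<N$ has $\|\Pi_{E_{k+1}}b-\Pi_{E_k}b\|\le\zeta\sqrt p$.

*Step 3: a first moment in each cell.* For a fixed label, $E$ and $V^T|_E$ are found by applying $V$ or $V^T$ to vectors that are already known. Let $\mathcal F_\alpha$ record these products and the initial conditioning. By Haar invariance, given $\mathcal F_\alpha$, the map $V^T|_{E^\perp}$ is a uniform isometry onto $(V^TE)^\perp$. This is the usual conditioning argument; see Rangan, Schniter and Fletcher (2019).

For $b\in\Omega_\alpha$, let $x=\Pi_{E^\perp}b$. Then $\|b-m-x\|\le2\zeta\sqrt p$. Both $\|x\|^2/p$ and $\|b-m\|^2/p$ equal $\rho+O(\zeta)$. Since $x\perp E$,
$$\|y-Xb\|^2\ge\|r_m\|^2+\|Xx\|^2-C\zeta p,\qquad |\langle v(m,\gamma),b-m\rangle|\le2M\zeta p. \tag{C.4}$$

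Suppose $x\ne0$, and let $u$ be uniform on the sphere of radius $\|x\|$ in $\mathbb R^p$. A function that decreases along rays has a smaller average on the sphere than on the ball. Thus, for every $c>0$,
$$\mathbb E\,e^{-\|Du\|^2/2}\le\frac{e^{c\|x\|^2/2}(2\pi)^{p/2}}{\kappa_p\|x\|^p\prod_i(s_i+c)^{1/2}}.$$
Optimizing over $c$ gives the bound $2\sqrt p\,e^{-p\Phi(\|x\|^2/p)/2}$.

Let $u'$ be the projection of $u$ onto $(V^TE)^\perp$, rescaled to length $\|x\|$. It has the conditional law of $V^Tx$. It is independent of $\|u-u'\|$, which for large $p$ is at most $\zeta\sqrt p$ with probability at least $1/2$. Consequently
$$\mathbb E[e^{-\|Xx\|^2/2}\mid\mathcal F_\alpha]\le e^{-p\Phi(\rho)/2+C\zeta p}=e^{-p\gamma\rho/2-p\Theta(\gamma)+C\zeta p}.$$
This also holds when $x=0$.

Let $Z_\alpha=\int_{\Omega_\alpha}e^{-\|y-Xb\|^2/2}\pi(db)$. Replace $p\rho$ by $\|b-m\|^2$, insert the factor $e^{\langle v,b-m\rangle}$ using (C.4), and extend the integral to $\mathbb B$. This yields
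$$\mathbb E[Z_\alpha\mid\mathcal F_\alpha]\le e^{-T_\alpha+Cp/M},\qquad T_\alpha=\tfrac12\|r_m\|^2+\psi(m,\gamma)+p\Theta(\gamma).$$

*Step 4: the cell containing $\beta$.* By Markov's inequality, with probability $1-o(1)$ we have $Z_\alpha\le p\,e^{-T_\alpha+Cp/M}$ for all labels. The cells with $Z_\alpha<e^{-\ell}/p$ have total posterior mass $o(1)$. Hence, with probability $1-o(1)$, $\beta$ lies in a cell with $T_\alpha\le\ell+Cp/M$.

Let $\nu^\flat$ be the law in (C.3) for this cell. All terms of $T_\alpha$ are nonnegative and $\ell\le Cp$, so $\|m^\flat-m\|\le C\sqrt p/M$. Lemma 2.2(i) then gives $F(\nu^\flat)\le T_\alpha+Cp/M$.

The vector $\beta-m$ is within $2\zeta\sqrt p$ of $E^\perp$, and $E$ contains $\beta'$, $m$, $X^Tr_m$ and $X^TXX^Tr_m$. Each inner product in (C.2) is therefore $O(p/M)$. On the exceptional event, let $\nu^\flat$ minimize $F$. Finally, let $M\to\infty$ slowly with $p$. ∎

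Since $L\le F(\nu^\flat)$, the two lemmas prove Theorem 3.2. They also give
$$\mathbb E[F(\nu^\flat)-L]=o(p). \tag{C.5}$$

## Appendix D. Proofs of Theorem 3.3 and Corollary 3.4

Identify $\beta^\star$ with the draw $\beta$ in Lemma C.2, so that $\varepsilon=y-X\beta$. Fix $t\le t_0$, and write $\epsilon=t+\varpi(t)+o(1)$. Let
$$\Delta(m)=\tfrac12\|r_m\|^2+\Psi(m)-L\ge0 .$$
Call a random point $m$ *nearly optimal* if $\mathbb E\Delta(m)\le Ct^2p+o(p)$. It need not be a function of the data. By (C.5), $m^\flat$ is nearly optimal.

### D.1 Perturbing the noise

**Lemma D.1.** Every nearly optimal $m$ satisfies
$$\mathbb E\|X(m-\bar\beta)\|^2=\mathbb E\|r_m\|^2-\mathbb E\|r^\flat\|^2+O(\epsilon p).$$
In particular, $\mathbb E\|X(m^\flat-\bar\beta)\|^2\le C\epsilon p$.

*Proof.* Let $L_u$ be the value of $L$ at the response $y+u\varepsilon$, with the same design and penalty. Let $\mathcal H(u)$ be the differential entropy of $y+u\varepsilon$ given $V$, minus $\frac p2\log2\pi$. Lemma C.1 and Jensen's inequality give $\mathbb EL_u\ge\mathcal H(u)-o(p)$. Theorem 3.2 gives $\mathbb EL=\mathcal H(0)+o(p)$. By de Bruijn's identity,
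$$\mathcal H'(u)=\frac p{1+u}-\frac{p\,P(1+u)}{(1+u)^3},\qquad \mathcal H'(0)=p-p\,P(1)=\mathbb E\|\bar r\|^2 .$$
It follows that
$$\mathbb E[L_{\pm t}-L]\ge\pm t\,\mathbb E\|\bar r\|^2-Ct\epsilon p. \tag{D.1}$$
On the other hand, for every $m$,
$$L_{\pm t}-L\le\Delta(m)\pm t\langle r_m,\varepsilon\rangle+t^2\|\varepsilon\|^2/2. \tag{D.2}$$
Together these give
$$\mathbb E\sup_m\big\{\mp t\big(\langle r_m,\varepsilon\rangle-\mathbb E\|\bar r\|^2\big)-\Delta(m)\big\}\le Ct\epsilon p.$$
Given the data, the supremum is convex in $\varepsilon$. By conditional Jensen, the same bound holds with $\bar r$ in place of $\varepsilon$. For nearly optimal $m$, both $\mathbb E\langle r_m,\varepsilon\rangle$ and $\mathbb E\langle r_m,\bar r\rangle$ therefore equal $\mathbb E\|\bar r\|^2+O(\epsilon p)$.

The second estimate gives $\mathbb E\|r_m-\bar r\|^2=\mathbb E\|r_m\|^2-\mathbb E\|\bar r\|^2+O(\epsilon p)$. Since $r^\flat=\varepsilon+X(\beta-m^\flat)$, the first estimate and (C.2) give $\mathbb E\|r^\flat\|^2=\mathbb E\|\bar r\|^2+O(\epsilon p)$. ∎

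### D.2 Rotating the design

Lemma D.1 says nothing about the null space of $X$. To control it, we use a small rotation that preserves the law of the model.

**Lemma D.2.** Let $b$ be either $\beta$ or $\beta'$. For nearly optimal $m,m'$,
$$\mathbb E|\langle b,m-m'\rangle|\le Cp\sqrt\epsilon+C\sqrt p\,\mathbb E\big[\|X(m-\bar\beta)\|+\|X(m'-\bar\beta)\|\big].$$

*Proof.* *Step 1: a nonzero coefficient.* We claim that
$$\mathbb P(\|D\bar r\|^2\ge c_0p)\to1,\qquad \mathbb E\big|\langle\bar r,D^2\varepsilon\rangle-\|D\bar r\|^2\big|\le Cp\sqrt\epsilon. \tag{D.3}$$
We have $\langle\varepsilon,D^2y\rangle=p\bar s+O(\sqrt p)$ in $L^2$. The same is then true of its conditional mean $\langle\bar r,D^2y\rangle$, and Cauchy–Schwarz gives the first claim. With $r^\flat$ in place of $\bar r$, the second expectation is $o(p)$ by (C.2), since $D^2=XX^T$. Lemma D.1 bounds the cost of this replacement.

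The statements (D.3) involve only the joint law of the data and one posterior draw. They therefore hold with $\varepsilon=y-Xb$ for either choice of $b$. We use this meaning of $\varepsilon$ for the rest of the proof.

*Step 2: the rotation.* On $\{b=0\}$ there is nothing to bound, and we leave the model unchanged. Otherwise let $g=\chi V^Tb/\|b\|$, with $\chi^2\sim\chi_p^2$ independent of everything else. Given $b$, the vectors $g,\varepsilon$ are independent standard Gaussians. So are
$$\tilde g=\cos(uD)g+\sin(uD)\varepsilon,\qquad \tilde\varepsilon=\cos(uD)\varepsilon-\sin(uD)g,\qquad u=\pm t.$$
Let $Q$ be the plane rotation taking $g/\|g\|$ to $\tilde g/\|\tilde g\|$, and put $\tilde V^T=QV^T$. Given $(b,g,\varepsilon)$, the matrix $\tilde V^T$ is uniform among orthogonal maps that send $b/\|b\|$ to $\tilde g/\|\tilde g\|$. Hence $(b,\tilde V,\tilde\varepsilon)$ has the law of $(b,V,\varepsilon)$. The corresponding minimum $\tilde L$ satisfies $\mathbb E\tilde L=\mathbb EL$.

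Work on the event $\mathcal A=\{b\neq0,\ p/2\le\|g\|^2\le2p,\ \|\varepsilon\|^2\le2p\}$. For $t_0$ small, in operator norm,
$$Q=I+u\,(D\varepsilon g^T-g\varepsilon^TD)/\|g\|^2+O(t^2).$$
For $m\in\mathbb B$, put $x=V^T(b-m)$. The new residual is $\tilde\varepsilon+DQx$. Expanding it gives $\tilde L-L\le\Delta(m)+uJ(m)+Ct^2p$, where
$$J(m)=\frac{\langle r_m,D^2\varepsilon\rangle\langle g,x\rangle-\langle r_m,Dg\rangle\langle\varepsilon,Dx\rangle}{\|g\|^2}-\langle r_m,Dg\rangle .$$
Thus $\mathbb E[1_{\mathcal A}\sup_m\{\mp tJ(m)-\Delta(m)\}]\le Ct^2p+o(p)$. Adding the bounds for the two signs, we obtain
$$\mathbb E\big[1_{\mathcal A}|J(m)-J(m')|\big]\le Ctp+o(p).$$

*Step 3: solving for the overlap.* Every factor in $J(m)$ except $\langle g,x\rangle$ depends on $m$ only through $Xm$. On $\mathcal A$, therefore,
$$J(m)-J(m')=\frac{\langle\bar r,D^2\varepsilon\rangle}{\|g\|\,\|b\|}\langle b,m'-m\rangle+O\Big(\sqrt p\,\big(\|X(m-\bar\beta)\|+\|X(m'-\bar\beta)\|\big)\Big).$$
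Multiply by $\|g\|\|b\|/p\le C$. Using (D.3) and $|\langle b,m-m'\rangle|\le Cp$, replace $\langle\bar r,D^2\varepsilon\rangle$ by $\|D\bar r\|^2$. This is at least $c_0p$ with probability $1-o(1)$, and the lemma follows. ∎

### D.3 Completion of the proofs

**Lemma D.3.** Let $m$ be nearly optimal and a function of the data. Put $\xi^2=p^{-1}\mathbb E\|X(m-\bar\beta)\|^2$. Then
$$\big|\mathbb E\|m^\flat\|^2-\mathbb E\|\bar\beta\|^2\big|\le Cp(\xi+\sqrt\epsilon),\qquad
\mathbb E\|m-\bar\beta\|^2\le\mathbb E\|m\|^2-\mathbb E\|m^\flat\|^2+Cp(\xi+\sqrt\epsilon).$$

*Proof.* Since $m$ is a function of the data, $\mathbb E\langle m,\bar\beta\rangle=\mathbb E\langle m,\beta\rangle=\mathbb E\langle m,\beta'\rangle$. By (C.2),
$$\mathbb E\langle m^\flat,\beta\rangle=\mathbb E\|m^\flat\|^2+o(p),\qquad \mathbb E\langle m^\flat,\beta'\rangle=\mathbb E\langle\beta,\beta'\rangle+o(p)=\mathbb E\|\bar\beta\|^2+o(p).$$
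Apply Lemma D.2 to $(m,m^\flat)$ with each choice of $b$. Both $\mathbb E\|m^\flat\|^2$ and $\mathbb E\|\bar\beta\|^2$ are then within $Cp(\xi+\sqrt\epsilon)$ of $\mathbb E\langle m,\bar\beta\rangle$. Expanding $\|m-\bar\beta\|^2$ finishes the proof. ∎

*Proof of Theorem 3.3.* Let $m=\widehat\beta_{t,\lambda}$. Comparing (3.1) at $m$ and at a zero of $\Delta$ shows that $m$ is nearly optimal. Comparing it at $m$ and $m^\flat$, and using (C.5), gives
$$\mathbb E\|r_m\|^2-\mathbb E\|r^\flat\|^2+\lambda\big(\mathbb E\|m\|^2-\mathbb E\|m^\flat\|^2\big)\le o(p).$$
By Lemmas D.1 and D.3, $\xi^2+\lambda p^{-1}\mathbb E\|m-\bar\beta\|^2\le C\epsilon+C\lambda(\xi+\sqrt\epsilon)$. Hence
$$\xi^2+\lambda p^{-1}\mathbb E\|m-\bar\beta\|^2\le C(\epsilon+\lambda^2), \tag{D.4}$$
which proves (3.2).

In the original units, $P$ is nondecreasing and at most $K^2\sigma_1^2$. Thus $\int_{\sigma_1}^{\sigma_2}\varpi(t)\,d\sigma/\sigma\le K^2\log\frac{1+t}{1-t}\le Ct$. Also $\sigma_2/\sigma_1\le K$. Integrating (3.2) gives (3.3). ∎

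*Proof of Corollary 3.4.* Project the given estimator onto $\mathbb B$. This can only lower its risk on $\mathbb B$. All estimators involved are now bounded, so their risks are continuous in $b$.

Take $t$ small and $p$ large. By (3.3) and (2.1), each prior $\pi$ on $\mathbb B$ admits a pair $(\sigma,H)$ whose average risk is within $\zeta/2$ of the Bayes risk at level $\sigma$. That Bayes risk is at most $\int\mathcal R\,d\pi$, because $\sigma\le\sigma_2$.

The average excess over $\mathcal R$ is affine in finite mixtures of pairs. It is also affine and continuous on the weakly compact set of priors. The minimax theorem gives one mixture whose excess is at most $\zeta$ for all priors, including point masses. ∎

## Appendix E. Proofs of Theorem 3.5 and Corollary 3.6

### E.1 Proof of Theorem 3.5

We show that the residual and the norm of $\widehat\beta$ already have the values that tie-breaking would select.

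*Step 1: two identities.* Let $\nu$ be any random law with $\mathbb E[F(\nu)-L]=o(p)$. By Theorem 3.2, $F(\nu)=\ell+o_{\mathbb P}(p)$. We claim that
$$p^{-1}\|r_{m_\nu}\|^2=1-a(\rho_\nu)+o_{\mathbb P}(1),\qquad \|m_\nu\|^2=\mathbb E\|\beta\|^2-p\rho_\nu+o_{\mathbb P}(p). \tag{E.1}$$

For $u\in[1/2,2]$, the spectrum $us$ has spectral function $\Phi(u\rho)$. Apply Lemma C.1 to this spectrum, rescale $y$ by $\sqrt u$, and use Markov's inequality as with (C.1). We get
$$\tfrac u2\|r_{m_\nu}\|^2+\mathrm{KL}(\nu\|\pi)+\tfrac p2\Phi(u\rho_\nu)\ge\ell+\tfrac p2\log u-o_{\mathbb P}(p).$$
Subtract $F(\nu)$ and use the concavity of $\Phi$. This gives
$$(u-1)\big(p^{-1}\|r_{m_\nu}\|^2+a(\rho_\nu)\big)\ge\log u-o_{\mathbb P}(1).$$
Letting $u\to1$ from both sides proves the first identity.

Next apply Lemma C.1 and (C.1) to the penalty built from the tilted prior $\pi_u\propto e^{u\|b\|^2}\pi$. This gives
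$$u\,\mathbb E_\nu\|b\|^2\le\log\mathbb E\,e^{u\|\beta\|^2}+o_{\mathbb P}(p).$$
Fix $\zeta>0$. Since the priors are bounded and concentrated, the logarithm is at most $u\,\mathbb E\|\beta\|^2+|u|\zeta p+O(1)$ when $|u|$ is small enough. Using both signs of $u$, and then letting $\zeta\downarrow0$, proves the second identity.

*Step 2: the calibrated residual concentrates.* For $u\in\{0,\pm t\}$,
$$\sqrt{2L_u}=\inf_m\big(\|(1+u)\varepsilon+DV^T(\beta-m)\|^2+2\Psi(m)\big)^{1/2}.$$
This is $C$-Lipschitz in $\varepsilon$ and in $\beta$, and $C\sqrt p$-Lipschitz in $V$ for the Frobenius norm. It is unchanged if $\varepsilon_1$ and the first column of $V$ both change sign, so we may take $V$ Haar on $\mathbb{SO}(p)$. Concentration for the Gaussian law, for $\mathbb{SO}(p)$ (Ledoux, 2001), and for the prior gives $L_u=\mathbb EL_u+o_{\mathbb P}(p)$.

Combine this with (D.1) and with (D.2) at $m^\flat$. Let $t\downarrow0$, and use regularity and (C.2). We obtain
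$$\|r^\flat\|^2=\langle r^\flat,\varepsilon\rangle+o_{\mathbb P}(p)=\mathbb E\|\bar r\|^2+o_{\mathbb P}(p).$$

*Step 3: the calibrated variance is the Bayes risk.* By (E.1), $a(\rho_{\nu^\flat})=1-p^{-1}\mathbb E\|\bar r\|^2+o_{\mathbb P}(1)$. By (D.3), the deterministic part is bounded away from one. Lemma 2.2(iii) then shows that $\rho_{\nu^\flat}$ concentrates at its mean.

Apply the first bound of Lemma D.3 with $m=\widehat\beta_{t,\lambda}$ and use (D.4). Letting $t,\lambda\downarrow0$ gives $\mathbb E\|m^\flat\|^2=\mathbb E\|\bar\beta\|^2+o(p)$. The second identity in (E.1) now yields, in the original units,
$$\rho_{\nu^\flat}=\rho_p+o_{\mathbb P}(1),\qquad a(\rho_p)=P(\sigma)/\sigma^2+o(1)\le1-c_0. \tag{E.2}$$

*Step 4: freezing the slope.* Let
$$R(\rho)=\Phi(\rho_p)+\gamma_p(\rho-\rho_p)-\Phi(\rho)\ge0.$$
Up to a constant, the objective in Theorem 3.5 is the infimum of $F(\nu)+\frac p2R(\rho_\nu)$ over laws with mean $m$. Let $\hat\nu$ attain this infimum at $m=\widehat\beta$. Comparison with $\nu^\flat$ gives
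$$\mathbb E[F(\hat\nu)-L]=o(p),\qquad \mathbb E R(\rho_{\hat\nu})=o(1).$$
By (E.2) and Lemma 2.2, $\Phi$ is uniformly strongly concave near $\rho_p$. Hence $\rho_{\hat\nu}=\rho_p+o_{\mathbb P}(1)$.

Now (E.1) and uniform integrability give $\mathbb E\|r_{\widehat\beta}\|^2=\mathbb E\|r^\flat\|^2+o(p)$ and $\mathbb E\|\widehat\beta\|^2=\mathbb E\|m^\flat\|^2+o(p)$. Apply Lemmas D.1 and D.3, and let $t\downarrow0$. ∎

### E.2 Proof of Corollary 3.6

(i) Optimality follows from Theorem 3.5 and (2.1). By (E.2) and Lemma 2.2(iii), $\gamma_p$ stays in a compact subset of $(0,\infty)$. Pass to a subsequence with $\gamma_p\to\gamma=1/\tau$.

For $|u|<\gamma$, let $w(u)$ be the one-dimensional functional $W_{\varphi_{\gamma+u}}(\gamma)$ built from $\pi_0$. Explicitly,
$$w(u)=\sqrt{\frac\gamma{2\pi}}\int\exp\Big(-\min_\nu\Big\{\frac\gamma2\mathbb E_\nu(z-b)^2+\mathrm{KL}(\nu\|\pi_0)+\frac u2\operatorname{Var}(\nu)\Big\}\Big)\,dz.$$
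At $u=0$ the unique minimizer is the scalar posterior. Variance is bounded and weakly continuous on the laws involved. Danskin's theorem and dominated convergence therefore give $w(0)=1$ and $w'(0)=-\operatorname{mmse}(\tau)/2$.

Apply Theorem 3.1 with $h=\sqrt{(\log p)/p}$, then (W2) and separability. This gives
$$\mathbb E\,W_{\varphi_{\gamma+u}}(X^TX)\le e^{p\Theta(\gamma)+o(p)}w(u)^p .$$
By (E.2) and Lemma 2.2(i), $\gamma\rho_{\nu^\flat}+2\Theta(\gamma)=\Phi(\rho_{\nu^\flat})+o_{\mathbb P}(1)$. So (C.1) and Markov's inequality give
$$F(\nu^\flat)+\tfrac p2u\rho_p\ge\ell-p\log w(u)-o_{\mathbb P}(p).$$
Thus $u\rho_p\ge-2\log w(u)-o(1)$. Letting $u\to0$ from both sides shows that $\rho_p\to\operatorname{mmse}(\tau)$. Passing to the limit in (2.2) gives $T(\tau)=\tau$.

(ii) From any subsequence, extract a further one along which $P$ converges pointwise to a nondecreasing function $P_\infty$. Every continuity point $\sigma'$ of $P_\infty$ is regular. By (E.2) and part (i),
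$$P_\infty(\sigma')/\sigma'^2=\operatorname{mmse}(\tau')/\tau'$$
for some fixed point $\tau'$ of the map $T$ at noise level $\sigma'$.

The map $T$ is jointly continuous in $(\tau,\sigma')$. The best linear estimator shows that $\omega\le\operatorname{Var}(\pi_0)$, so $T$ is locally bounded away from zero and infinity. As $\sigma'\to\sigma$, the points $\tau'$ must therefore converge to the unique fixed point $\tau_B^+$. The one-sided limits of $P_\infty$ at $\sigma$ agree, so $\sigma$ is regular along the subsequence.

Part (i) now gives $\tau_p\to\tau_B^+$ and $\rho_p\to\operatorname{mmse}(\tau_B^+)$, and Theorem 3.5 applies to the fixed penalty $h_{\tau_B^+}$. Since the initial subsequence was arbitrary, the conclusion holds along the full sequence. ∎
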